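# ADAM WITH FIXED DECAY RATES HAS $O(\sqrt T)$ REGRET UNDER SYMMETRIC NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $O(\sqrt T)$ regret bound originally stated for Adam is false, even for i.i.d. linear losses. Known repairs alter the update or send $\beta_2$ to one. We prove that the unaltered algorithm has $O(\sqrt T)$ expected regret on smooth convex stochastic problems with symmetric gradient noise and a bounded set of minimizers. The result holds for all fixed $\beta_1<\sqrt{\beta_2}<1$ and all $\epsilon>0$. It needs no projection, no bound on the iterates or gradients, no decay of the momentum and no strong convexity. The noise may depend on the parameters and need not have a mean. For online sequences of smooth losses we prove the bound $O(\sqrt T+V_T)$, where $V_T$ measures the variation of the losses and additive symmetric noise does not count towards it. Both terms are needed. Finally, for $\beta_1=\beta_2$ and additive noise we remove the symmetry assumption and determine exactly when the regret is $O(\sqrt T)$.

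## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) is almost always run with constant decay rates, such as $\beta_1=0.9$ and $\beta_2=0.999$, on gradients whose noise does not vanish at the optimum. The main theorem of that paper asserts $O(\sqrt T)$ regret for constant $\beta_2$, assuming bounded gradients, bounded iterates and exponentially decaying momentum. Reddi et al. (2018) showed that the assertion fails. Heilman & Mohanty (2026) gave counterexamples for projected Adam with every pair of decay rates, including counterexamples with i.i.d. losses.

Any true version of the theorem must therefore change the algorithm or restrict the losses. Existing $O(\sqrt T)$ bounds take the first route. For constant decay rates and persistent noise, the general results we know of give convergence only to a neighborhood of the stationary points. Exact convergence to the minimizer is known for certain strongly convex quadratics with symmetric data (Dereich et al., 2025).

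We take the second route and keep the algorithm and its stepsize $\alpha/\sqrt t$. We show that symmetry of the noise restores the $O(\sqrt T)$ bound for smooth convex problems, and that the three hypotheses listed above can then be dropped. To our knowledge this is the first optimal rate for Adam with fixed decay rates and persistent noise on general smooth convex objectives.

Section 2 describes the algorithm and section 3 the noise. Section 4 states the regret bounds, and section 5 compares them with earlier work. Section 6 gives examples and lower bounds, and section 7 treats asymmetric noise. The main proofs are in the appendix.

## 2 ALGORITHM

---

**Algorithm 1:** Adam (Kingma & Ba, 2015) with stepsize $\alpha_t=\alpha/\sqrt t$. Vector operations act on each coordinate.

**Require:** $\alpha>0$, $\ \epsilon>0$, $\ 0\le\beta_1<\sqrt{\beta_2}<1$, $\ \theta_1\in\mathbb R^d$

Set $m_0=v_0=0$. For $t=1,2,\dots$:

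1. Receive a stochastic gradient $g_t$ at $\theta_t$.
2. $m_t\leftarrow\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t\leftarrow\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
3. $\widehat m_t\leftarrow m_t/(1-\beta_1^t)$ and $\widehat v_t\leftarrow v_t/(1-\beta_2^t)$.
4. $z_t\leftarrow\widehat m_t/(\sqrt{\widehat v_t}+\epsilon)$ and $\theta_{t+1}\leftarrow\theta_t-\alpha_tz_t$.

---

### 2.1 THE UPDATE AS A FUNCTION OF THE HISTORY

Consider one coordinate. Let $w_k=(1-\beta_2)\beta_2^k$. A *history* is a sequence $x=(x_0,x_1,\dots)$, most recent entry first, with $\|x\|^2=\sum_kw_kx_k^2<\infty$. The constant history $\mathbf 1$ has norm one. Define

$$A(x)=(1-\beta_1)\sum_{k\ge0}\beta_1^kx_k,\qquad S(x)=\|x\|+\epsilon,\qquad Z(x)=\frac{A(x)}{S(x)}.$$

Since $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $|A(x)|\le K\|x\|$ for some $K=K(\beta_1,\beta_2)$. Hence $|Z|\le K$. Writing $Z(x)-Z(y)=[A(x-y)+Z(y)(\|y\|-\|x\|)]/S(x)$, we also get

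$$|Z(x)-Z(y)|\le2K\min\{1,\ \|x-y\|/S(x)\}.\tag{1}$$

Let $\bar y^t=(g_t,\dots,g_1,0,0,\dots)$ and $c_t=\sqrt{1-\beta_2^t}$. Then $z_t=c_t(1-\beta_1^t)^{-1}Z(\bar y^t/c_t)$. By (1), there is $C=C(\beta_1,\beta_2)$ with

$$|z_t|\le C,\qquad|z_t-Z(\bar y^t)|\le C\beta_2^{t/2}.\tag{2}$$

Set $\theta_s=\theta_1$ for $s\le0$. Summing the stepsizes shows that, whatever the gradients are,

$$\sum_{s=t-k}^{t-1}\|\theta_{s+1}-\theta_s\|_\infty\le Ck\alpha_t,\qquad\|\theta_t-\theta_1\|_\infty\le C\alpha\sqrt t.\tag{3}$$

## 3 SYMMETRIC GRADIENT NOISE

Let $f_1,f_2,\dots$ be a deterministic sequence of differentiable convex functions on $\mathbb R^d$. The algorithm receives

$$g_t=\nabla f_t(\theta_t)+\xi_t(\theta_t),$$

where the $\xi_t$ are independent copies of a jointly measurable random field $\xi$ with coordinates $\xi^i$. Stochastic optimization of an objective $F$ is the case $f_t=F$.

We assume that there are numbers $p\in(0,1]$, $B\ge1$, $\sigma_i\ge\epsilon$ and $L_i>0$ such that the following hold for all $\theta,\theta',t,i$.

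**(A1) Smoothness.** Both $|\partial_if_t(\theta)-\partial_if_t(\theta')|$ and $\big(\mathbb E|\xi^i(\theta)-\xi^i(\theta')|^2\big)^{1/2}$ are at most $L_i\|\theta-\theta'\|_\infty$.

**(A2) Scale.** $\mathbb E|\xi^i(\theta)|^p\le B\sigma_i^p$, and $\mathbb P\big(|\xi^i(\theta)-x|+\epsilon\le r\sigma_i\big)\le Br$ for all $x\in\mathbb R$ and $r>0$.

**(A3) Symmetry.** $\xi^i(\theta)$ and $-\xi^i(\theta)$ have the same law.

The coordinates of the noise may be dependent. We call the noise *additive* if it does not depend on $\theta$.

The second part of (A2) is automatic when $\sigma_i=\epsilon$. Thus (A2) can be met by any noise with a uniformly bounded moment of some positive order. The purpose of the second part is to give constants that do not degrade as $\epsilon\to0$ when the noise has a bounded density.

The role of symmetry is as follows. If $\theta$ is held fixed, the mean of Adam's update in coordinate $i$ is a nonlinear function of $\partial_iF(\theta)$. Symmetry forces it to have the sign of $\partial_iF(\theta)$, so $F$ decreases along the mean update. To reach the order $\sqrt T$ we use a second fact: the mean update is a *fixed* multiple of $\partial_iF(\theta)$, up to a second-order error. We therefore use a potential that adds a multiple of $F$ to a weighted squared distance. The distance measures the regret, and the decrease of $F$ pays for the error.

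## 4 CONVERGENCE ANALYSIS

Let $\mathcal X$ be a compact convex set of $\ell_\infty$-diameter at most $D$. It is used only in the analysis. Define

$$R(T)=\sum_{t=1}^Tf_t(\theta_t)-\min_{\theta\in\mathcal X}\sum_{t=1}^Tf_t(\theta),\qquad\Gamma=\sum_{i=1}^d\Big(\frac{\sigma_iD^2}{\alpha}+\alpha(\sigma_i+L_iD)\Big).$$

From now on, $C$ denotes a constant that depends only on $\beta_1,\beta_2,p,B$. The letter $M$ denotes a constant that may also depend on $\alpha$, $d$, the other numerical parameters in the hypotheses, and the distance from $\theta_1$ to $\mathcal X$. Neither depends on $T$, and neither depends on $\epsilon$ except through (A2). Both may change from line to line.

**Theorem 4.1.** *Assume (A1)–(A3) with $f_t=F$ for all $t$. Suppose that the set of minimizers of $F$ is bounded and contains a point $\theta^\circ$ such that, for all $\theta$ and $i$,*

$$\mathbb E|\xi^i(\theta)-\xi^i(\theta^\circ)|^2\le2L_i\big(F(\theta)-F(\theta^\circ)\big).\tag{4}$$

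*Let $\mathcal X=\{F\le F(\theta^\circ)+h\}$, where $0<h\le\min_i\sigma_i^2/(2L_i)$. Then for all $T\ge1$,*

$$\mathbb E R(T)\le C\chi\,\Gamma\sqrt T+M,$$

*where $\chi=1$ for additive noise and $\chi=1+4D\sum_iL_i/\sigma_i$ in general.*

Condition (4) is trivial for additive noise. It is also automatic when the noise comes from sampling smooth convex losses, as Corollary 4.3 shows. The quantity $\sigma_i\sqrt T$ takes the place of $\sqrt{T\widehat v_{T,i}}$ and $\|g_{1:T,i}\|_2$ in the bound of Kingma and Ba, so the leading term is still a sum of coordinate-wise scales. We have not optimized $C$ or $M$, and our $C$ grows as $\beta_2\to1$.

For changing losses, fix any reference function $F$ that satisfies the smoothness condition in (A1), and put

$$V_{T,i}=\sum_{t=1}^T\sup_{\theta\in\mathcal X}|\partial_if_t(\theta)-\partial_iF(\theta)|^2.$$

**Theorem 4.2.** *Assume (A1)–(A3) with additive noise. Suppose that $|\partial_if_t|\le\sigma_i$ and $|\partial_iF|\le\sigma_i$ on $\mathcal X$, and that $\mathbb P(\theta_t\notin\mathcal X)\le M_0t^{-3}$ for all $t$. Then for all $T\ge1$,*

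$$\mathbb ER(T)\le C\,\Gamma\sqrt T+CD\sum_{i=1}^d\frac{V_{T,i}}{\sigma_i}+M.$$

The hypothesis on $\theta_t$ relaxes the usual assumption of bounded iterates. Lemma 9.6 proves it when the gradients of the $f_t$ are close enough to those of an objective as in Theorem 4.1. The theorem shows that the order $\sqrt T$ survives any pattern of change with $V_{T,i}=O(\sqrt T)$.

Finally, we state the result for sampled losses and a comparator chosen in hindsight.

**Corollary 4.3.** *Let $\ell_1,\ell_2,\dots$ be i.i.d. convex functions whose gradients have a common Lipschitz constant and uniformly bounded variance. Suppose that $F=\mathbb E\ell_1$ is finite and has a nonempty bounded set of minimizers, and that each $\partial_i\ell_1(\theta)$ is symmetric about its mean. Run Algorithm 1 with $g_t=\nabla\ell_t(\theta_t)$. Then for every compact set $\mathcal K$,*

$$\frac1T\,\mathbb E\Big[\sum_{t=1}^T\ell_t(\theta_t)-\min_{\theta\in\mathcal K}\sum_{t=1}^T\ell_t(\theta)\Big]\le O\Big(\frac1{\sqrt T}\Big).$$

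*Proof.* Put $\xi_t=\nabla\ell_t-\nabla F$, and let $L_i$ be a common $\ell_\infty$-Lipschitz constant of the $\partial_i\ell_t$. Then (A1)–(A3) hold with $p=1$, $\sigma_i=\epsilon$ and $B$ large enough. Let $\theta^\circ$ minimize $F$. The function

$$b(\theta)=\ell_1(\theta)-\ell_1(\theta^\circ)-\langle\nabla\ell_1(\theta^\circ),\theta-\theta^\circ\rangle$$

is nonnegative, so a gradient step in coordinate $i$ shows that $(\partial_ib)^2\le2L_ib$. Taking expectations, and bounding a variance by a second moment, gives (4). Theorem 4.1 now bounds the expected regret against $\theta^\circ$. By convexity, passing to the best point of $\mathcal K$ adds at most a constant times $\mathbb E\|\sum_{t\le T}\nabla\ell_t(\theta^\circ)\|_1=O(\sqrt T)$. □

## 5 RELATED WORK

The closest results concern Adam's mean update and its behavior on symmetric data. We discuss these after the two main lines of general convergence theory.

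**Modified algorithms:** AMSGrad and AdamNC (Reddi et al., 2018) make the effective stepsize monotone. Alacaoglu et al. (2020) proved $O(\sqrt T)$ regret for both with constant $\beta_1$ on bounded domains. These results allow nonsmooth adversarial losses, which ours do not, but they do not apply to Algorithm 1. ADOPT (Taniguchi et al., 2024) allows any $\beta_2$ by changing the order of the operations.

**Adam with $\beta_2$ near one:** Défossez et al. (2022) and Jin et al. (2026) obtain rates for smooth objectives with $1-\beta_2$ of order $1/T$. Zhang et al. (2022; 2026) allow a fixed $\beta_2$ above a problem-dependent threshold. They prove convergence to a neighborhood of the stationary points, and exact convergence under a growth condition that makes the noise vanish there. Theorem 4.1 has no such threshold and no residual error.

**The mean update:** Dereich & Jentzen (2024) introduced the mean update under the name *Adam vector field* and proved rates of convergence to its attracting zeros. Dereich et al. (2025) showed, for a class of strongly convex quadratics, that Adam converges to the minimizer exactly when the data are symmetric. We take from these works both the mean update and the relevance of symmetry. In our setting the objective can be flat, so the mean update need not contract towards any point. The linearization in Lemma 9.4 and the potential in Theorem 9.7 replace contraction.

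**Techniques:** That an odd increasing function preserves the sign of a signal under symmetric noise goes back at least to Polyak & Tsypkin (1979). It has been used for methods without memory by Bernstein et al. (2018) and Jakovetić et al. (2023). The telescoping in Lemma 9.5 is a form of the Poisson equation method of stochastic approximation (Benveniste et al., 1990). Condition (4) is a coordinate-wise form of expected smoothness (Gower et al., 2019).

## 6 EXAMPLES AND LOWER BOUNDS

### 6.1 EXAMPLE: NOISE MODELS

Additive Gaussian noise with standard deviations $\sigma_i\ge\epsilon$ satisfies (A2) with $p=B=1$. Additive Cauchy noise with scales $\sigma_i\ge\epsilon$ satisfies it with $p=1/2$ and $B=2$. In both cases our constants are independent of $\epsilon$. In the Cauchy case SGD has infinite expected regret, since $F$ grows at least linearly and the second iterate has no mean.

Parameter-dependent noise arises in the usual Gaussian model of minibatch sampling. Let $F$ be the average of smooth convex functions $F_1,\dots,F_n$ with bounded gradient variance, and let

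$$\xi(\theta)=n^{-1/2}\sum_jG_j\big(\nabla F_j(\theta)-\nabla F(\theta)\big)$$

with independent standard normal $G_j$. This field is symmetric and has the same covariances as the sampling noise. It therefore inherits (A1) and (4) from the proof of Corollary 4.3.

### 6.2 EXAMPLE: THE TERM $\sqrt T$

No method improves the order in Theorem 4.1, by the classical two-point argument (see Nemirovski & Yudin, 1983). Take additive standard Gaussian noise and

$$F_\pm(\theta)=\pm a\theta+\operatorname{dist}(\theta,[-1,1])^2,\qquad a=\frac1{2\sqrt T}.$$

The two laws of $T$ observations have relative entropy $1/2$, and hence total variation distance at most $1/2$. At every point, the optimality gaps of $F_+$ and $F_-$ sum to at least $2a$. So the expected regret is at least $aT/2=\sqrt T/4$ on one of the two objectives.

### 6.3 EXAMPLE: THE VARIATION TERM

The second term of Theorem 4.2 is needed at every level of variation, already without noise.

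**Proposition 6.1.** *Let $d=1$, $\epsilon=1$, $\xi=0$, $F=0$, $\mathcal X=[0,1]$ and $\theta_1=1/2$. For every $\delta\in(0,1]$ there are linear losses with slopes in $[-\delta,\delta]$ such that all iterates lie in $\mathcal X$, $V_{T,1}\le\delta^2T$, and $\liminf_TR(T)/T\ge\delta^2/30$.*

## 7 EXTENSIONS

### 7.1 ASYMMETRIC NOISE

When $\beta_1=\beta_2$, the second moment is the square of the first moment plus a weighted variance. Orvieto & Gower (2025) used this identity to interpret Adam. It implies that $Z$ increases when a constant is added to the whole history, and this monotonicity can replace symmetry.

**Theorem 7.1.** *Let $\beta_1=\beta_2$ and $f_t=F$. Assume (A1) and (A2) with additive noise, but not (A3). There is a vector $\zeta$, determined by $\beta_2$, $\epsilon$ and the law of the noise, with $|\zeta_i|\le C\sigma_i$ and the following properties.*

*(a) If $F+\langle\zeta,\cdot\rangle$ has a nonempty bounded set of minimizers, then the regret measured on this function satisfies the bound of Theorem 4.1 with $\chi=1$.*

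*(b) Suppose that $F$ has a nonempty bounded set of minimizers. If $\zeta=0$, then $\mathbb ER(T)=O(\sqrt T)$. If $\zeta\ne0$, then $\mathbb ER(T)/T$ does not tend to zero.*

Thus additive asymmetric noise makes Adam minimize a linearly tilted objective, still at the optimal rate.

### 7.2 DECAYING MOMENTUM

The results of section 4 also hold for the schedule $\beta_{1,t}=\beta_1\lambda^{t-1}$, $\lambda\in(0,1)$, of Kingma and Ba. For this schedule,

$$|m_t|\le\sum_{k<t}\beta_1^k|g_{t-k}|\le C\sqrt{v_t},\qquad |m_t-g_t|\le C\lambda^{t-1}\sqrt{v_t}.$$

So (2) holds with $Z$ built from $A(x)=x_0$ and with a different geometric rate. Our proofs use the update only through (2), and the rate affects only $M$.

## 8 CONCLUSION

The regret bound first claimed for Adam holds in expectation, for the algorithm with fixed decay rates, on smooth convex problems with symmetric noise and bounded solution sets. It tolerates heavy tails and constant momentum, and changing losses add a term proportional to their variation. We leave open the best dependence of the constants on $\beta_2$, and the analogue of Theorem 7.1 for $\beta_1\ne\beta_2$.

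## 9 APPENDIX

### 9.1 CONVERGENCE PROOF

Whenever we work in a single coordinate $i$, we drop the index and divide the gradients, the noise and $\epsilon$ by $\sigma_i$. This leaves $z_t$ unchanged. We then have $\sigma=1$ and $\epsilon\le1$, and (A1) holds with $L=L_i/\sigma_i$.

For $s\le0$, set $f_s=F$, take further independent copies $\xi_s$, and let $g_s=\nabla F(\theta_1)+\xi_s(\theta_1)$. The algorithm never sees these gradients. Let $\mathcal F_t$ be generated by $(\xi_s)_{s<t}$, so that $\theta_t$ is $\mathcal F_t$-measurable. We often use the inequality $\|x\|^p\le\sum_kw_k^{p/2}|x_k|^p$.

**Definition 9.1.** *A random history $x$ is spread if its entries $x_5,x_4,\dots,x_0$ can be revealed in this order, along some filtration, so that each has the conditional law of $a+\xi(\theta)$ for some already known $a$ and $\theta$.*

**Lemma 9.2.** *If $x$ is spread, then $\mathbb ES(x)^{-r}\le C$ for $0\le r\le5$, and for every random history $y$,*

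$$\mathbb E|Z(x)-Z(y)|\le C\min\big\{(\mathbb E\|x-y\|^2)^{1/2},\ (\mathbb E\|x-y\|^p)^{1/2}\big\}.\tag{5}$$

*Proof.* If $S(x)\le\tau$, then $|x_k|+\epsilon\le\tau/\sqrt{w_5}$ for $k=0,\dots,5$. By (A2) and successive conditioning, this event has probability at most $(B\tau/\sqrt{w_5})^6$. This proves the moment bound. For (5), apply Cauchy–Schwarz to (1), using either $\min\{1,a\}\le a$ or $\min\{1,a\}\le a^{p/2}$. □

**Lemma 9.3.** *The function $Z$ is continuously differentiable, with $\|Z'(x)\|\le K/S(x)$. If $S_*$ is the least value of $S$ at the four histories $x$, $x+a$, $x+b$, $x+a+b$, then*

$$|Z(x+a+b)-Z(x+a)-Z(x+b)+Z(x)|\le16K\frac{\|a\|}{S_*}\min\Big\{1,\frac{\|b\|}{S_*}\Big\}.\tag{6}$$

*Moreover, $\|Z'(x)-Z'(y)\|\le16K\|x-y\|/\min\{S(x),S(y)\}^2$.*

*Proof.* Let $r=\|x\|$. The derivative of $x\mapsto x/S(x)$ is

$$\frac I{r+\epsilon}-\frac r{(r+\epsilon)^2}\,\Pi_x,$$

where $\Pi_x$ is the orthogonal projection onto the line through $x$. It is continuous at $0$ and has norm at most $1/S(x)$. For $x\ne0$, its own derivative has norm at most $4/S(x)^2$: the two scalar coefficients have derivatives bounded by $1/S(x)^2$, and the derivative of $\Pi_x$ is bounded by $2/r$.

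By (1), the left side of (6) is at most $4K\min\{\|a\|,\|b\|\}/S_*$. This proves (6) if $\max\{\|a\|,\|b\|\}\ge S_*/4$. Otherwise $S\ge S_*/2$ on the whole parallelogram, and integrating the second derivative gives the bound $16K\|a\|\|b\|/S_*^2$. The last claim follows from (6) by taking $b=y-x$ and letting $a\to0$. □

Let $\Xi(\theta)$ be the history obtained by evaluating independent copies of the noise field at $\theta$. For a deterministic history $\mu$, define the mean update

$$\Psi(\theta,\mu)=\mathbb EZ(\mu+\Xi(\theta)).$$

Fix a point $\theta^\circ$, and write $\nu(\theta)^2=\mathbb E|\xi(\theta)-\xi(\theta^\circ)|^2$ in the normalized units. Part (ii) of the next lemma is the only place where symmetry is used directly.

**Lemma 9.4.** *There is $c_0=c_0(\beta_1,\beta_2,p,B)>0$ such that the following hold.*

*(i) $|\Psi(\theta,\mu)-\Psi(\theta',\mu')|\le C(\|\mu-\mu'\|+L\|\theta-\theta'\|_\infty)$.*

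*(ii) $x\,\Psi(\theta,x\mathbf 1)\ge c_0\min\{x^2,|x|\}$ for all $x\in\mathbb R$.*

*(iii) There are $\kappa\ge c_0$ and weights $\pi_k$, independent of $\theta$ and $\mu$, with $\sum_k\pi_k=1$ and $|\pi_k|\le C\beta_2^{k/2}$, such that*

$$\Big|\frac{\Psi(\theta,\mu)}\kappa-\sum_k\pi_k\mu_k\Big|\le C\|\mu\|\big(\|\mu\|+\nu(\theta)\big).$$

*Proof.* Part (i) follows from (5) and (A1).

For (ii), symmetry makes $x\mapsto\Psi(\theta,x\mathbf 1)$ odd, so assume $x\ge0$. Write $\Xi=\Xi(\theta)$. We have

$$\Psi(\theta,x\mathbf 1)=(1-\beta_1)\sum_k\beta_1^k\,\mathbb E\frac{x+\Xi_k}{S(x\mathbf 1+\Xi)}.$$

The series converges absolutely because the $k$th ratio is bounded by $w_k^{-1/2}$. Fix $k$ and condition on all other entries. Put $U^2=\sum_{j\ne k}w_j(x+\Xi_j)^2$. The ratio equals $\phi(x+\Xi_k)$, where

$$\phi(y)=\frac y{W+\epsilon},\qquad W=\sqrt{U^2+w_ky^2}.$$

The function $\phi$ is odd, and by Cauchy–Schwarz,

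$$\phi'(y)=\frac{U^2/W+\epsilon}{(W+\epsilon)^2}\ge\frac{(U+\epsilon)^2}{(W+\epsilon)^3},\tag{7}$$

where $U^2/W$ is read as zero if $W=0$. By symmetry,

$$\mathbb E\phi(x+\Xi_k)=\tfrac12\mathbb E[\phi(\Xi_k+x)-\phi(\Xi_k-x)]\ge0.$$

It therefore suffices to bound the term $k=0$ from below. For a large enough $N=N(\beta_2,p,B)\ge1$, the event

$$\|\Xi\|\le N,\qquad|\Xi_0|\le N,\qquad U+\epsilon\ge(1+x)/N$$

has probability at least $1/2$. The first two conditions follow from Markov's inequality. For the third, use $U+\epsilon\ge\sqrt{w_1}(|x+\Xi_1|+\epsilon)$, and let $N_0=(8B)^{1/p}$, so that $\mathbb P(|\Xi_1|>N_0)\le1/8$. If $x\ge2N_0+1$, then $|x+\Xi_1|\ge(1+x)/2$ with probability at least $7/8$. For smaller $x$, (A2) gives $|x+\Xi_1|+\epsilon\ge1/(8B)$ with probability at least $7/8$.

On this event $U\le N+x$, so $W+\epsilon\le3N(1+x)$ whenever $|y-\Xi_0|\le x$. By (7), $\phi'\ge1/(27N^5(1+x))$ on that interval. This proves (ii).

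For (iii), parts (i) and (ii) give $\Psi(\theta,0)=0$. Hence

$$\Psi(\theta,\mu)=\int_0^1\mathbb EZ'(\tau\mu+\Xi(\theta))[\mu]\,d\tau.$$

Let $\mathcal L=\mathbb EZ'(\Xi(\theta^\circ))$, a linear functional of norm at most $C$. The histories $\tau\mu+\Xi(\theta)$ and $\Xi(\theta^\circ)$ are spread, and their root mean square distance is at most $\|\mu\|+\nu(\theta)$. Lemmas 9.2 and 9.3 and Cauchy–Schwarz give

$$|\Psi(\theta,\mu)-\mathcal L\mu|\le C\|\mu\|(\|\mu\|+\nu(\theta)).$$

Set $\kappa=\mathcal L\mathbf 1$. Taking $\theta=\theta^\circ$ and $\mu=x\mathbf 1$ with $x\to0$, we get $\kappa\ge c_0$ from (ii). Finally, write $\mathcal L\mu=\kappa\sum_k\pi_k\mu_k$. The $k$th coordinate vector has norm $\sqrt{w_k}$, which gives the bound on $\pi_k$. □

Let $\Psi_t(\theta)=\Psi\big(\theta,(\partial f_{t-k}(\theta))_{k\ge0}\big)$. The next lemma replaces Adam's update by this mean, at a cost proportional to the stepsize.

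**Lemma 9.5.** *Assume (A1) and (A2). Let $Y:\mathbb R^d\to\mathbb R$ satisfy $|Y|\le Y_0$ and be $Y_1$-Lipschitz for the $\ell_\infty$ norm. Then, with $q=\beta_2^{p/4}$,*

$$\big|\mathbb E\,Y(\theta_t)(z_t-\Psi_t(\theta_t))\big|\le C\alpha_t(Y_1+LY_0)+MY_0q^t.$$

*Proof.* By enlarging $M$ we may assume $L\alpha_t\le1$. The history $y^t=(g_t,g_{t-1},\dots)$ is spread, and $\mathbb E\|y^t-\bar y^t\|^p\le M\beta_2^{pt/2}$. By (2) and (5), replacing $z_t$ by $Z(y^t)$ costs at most $MY_0q^t$.

For $0\le k\le t-1$, let $y^{t,k}$ be the history with entries

$$\partial f_{t-j}(\theta_{t-k})+\xi_{t-j}(\theta_{t-k})\quad(j\le k),\qquad\qquad g_{t-j}\quad(j>k).$$

This is the history that would result from freezing the iterate at time $t-k$. Put

$$J_k=\mathbb E\,Y(\theta_{t-k})\big(Z(y^{t,k})-\Psi_t(\theta_{t-k})\big).$$

We must bound $J_0$. All entries of $y^{t,t-1}$ are evaluated at the deterministic point $\theta_1$, so $J_{t-1}=0$.

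Fix $k\le t-2$, and write $\theta=\theta_{t-k}$ and $\theta'=\theta_{t-k-1}$. By (3), $\|\theta-\theta'\|_\infty\le d_k:=C(k+1)\alpha_t$. Let $\xi'_s$ be fresh independent copies of the noise field. Define three histories, with unspecified entries equal to zero:

- $P(\vartheta)$ has entries $\partial f_{t-j}(\vartheta)+\xi_{t-j}(\vartheta)$ for $j\le k$;
- $Q$ has entries $g_{t-j}$ for $j>k$;
- $Q'(\vartheta)$ has entries $\partial f_{t-j}(\vartheta)+\xi'_{t-j}(\vartheta)$ for $j>k$.

Then $y^{t,k}=P(\theta)+Q$ and $y^{t,k+1}=P(\theta')+Q$. The fields in $P$ and $Q'$ are independent of $\mathcal F_{t-k}$. So for $\vartheta\in\{\theta,\theta'\}$, the conditional mean of $Z(P(\vartheta)+Q'(\vartheta))$ given $\mathcal F_{t-k}$ is $\Psi_t(\vartheta)$. With

$$\Delta(\vartheta)=Z(P(\vartheta)+Q)-Z(P(\vartheta)+Q'(\vartheta)),$$

we obtain

$$J_k-J_{k+1}=\mathbb E\,(Y(\theta)-Y(\theta'))\Delta(\theta')+\mathbb E\,Y(\theta)(\Delta(\theta)-\Delta(\theta')).\tag{8}$$

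Set

$$x=P(\theta')+Q'(\theta'),\quad a=P(\theta)-P(\theta'),\quad a'=Q'(\theta)-Q'(\theta'),\quad b=Q-Q'(\theta').$$

The histories $x$, $x+a$, $x+b$ and $x+a+b$ are spread, since every noise field in them is evaluated at a point known before that field is revealed. Conditioning on $\mathcal F_{t-k}$ and using (A1) gives

$$\mathbb E\|a\|^2\le4L^2d_k^2,\qquad\mathbb E\|a'\|^2\le4L^2d_k^2\beta_2^k.$$

For $j>k$, (A1), (A2) and (3) give $\mathbb E|b_j|^p\le(CLj\alpha_t)^p+2B\le Cj$. Therefore

$$\mathbb E\|b\|^p\le C(k+1)q^{2k}.$$

Since $\Delta(\theta')=Z(x+b)-Z(x)$, inequality (5) gives $\mathbb E|\Delta(\theta')|\le C(k+1)q^k$.

Next, $\Delta(\theta)-\Delta(\theta')$ is the sum of $Z(x+a)-Z(x+a+a')$ and the mixed difference in (6). By (5), the first has mean absolute value at most $CLd_k\beta_2^{k/2}$. By (6), Hölder's inequality and Lemma 9.2, the second has mean absolute value at most

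$$C\,\mathbb E\big[\|a\|\,\|b\|^{p/4}S_*^{-1-p/4}\big]\le C(\mathbb E\|a\|^2)^{1/2}(\mathbb E\|b\|^p)^{1/4}(\mathbb ES_*^{-4-p})^{1/4}\le CLd_k(k+1)q^{k/2}.$$

Inserting these bounds in (8) yields

$$|J_k-J_{k+1}|\le C\alpha_t(Y_1+LY_0)(k+1)^2q^{k/2}.$$

Summing over $k$ completes the proof. □

We now show that the iterates localize without projection.

**Lemma 9.6.** *Assume (A1)–(A3), and let $F$, $\theta^\circ$, $h$ and $\mathcal X$ be as in Theorem 4.1. There is $\delta_0>0$ such that, if $|\partial_if_t-\partial_iF|\le\delta_0\sigma_i$ on $\mathbb R^d$ for all $t$ and $i$, then $\mathbb P(\theta_T\notin\mathcal X)\le MT^{-3}$ for all $T$.*

*Proof.* Assume $F(\theta^\circ)=0$. Let $\psi(\theta)\in\mathbb R^d$ have entries $\Psi_i(\theta,\sigma_i^{-1}\partial_iF(\theta)\mathbf 1)$. Put

$$\gamma=\frac h{2D},\qquad\tau=\min\Big\{1,\frac\gamma{2\sum_i\sigma_i}\Big\},\qquad\eta=\frac{c_0\tau}8.$$

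Suppose $F(\theta)\ge h/2$. The segment from $\theta^\circ$ to $\theta$ reaches the level $h/2$ within distance $D$, so convexity gives $\|\nabla F(\theta)\|_1\ge\gamma$. Coordinates with $|\partial_iF(\theta)|<\tau\sigma_i$ carry at most half of this norm. By Lemma 9.4(ii),

$$\langle\nabla F(\theta),\psi(\theta)\rangle\ge4\eta\|\nabla F(\theta)\|_1.\tag{9}$$

For large $t$, let $k=\lceil t^{1/8}\rceil$ and $n=(k+1)^2$, so that $n\alpha_t\to0$. Call $t$ *good* if

$$\Big\|\frac1n\sum_{s=t}^{t+n-1}z_s-\psi(\theta_t)\Big\|_\infty\le\eta.$$

We claim that $t$ is good with probability at least $1-Mt^{-18}$.

Fix a coordinate and a time $s\in[t,t+n)$. Let $x$ have entries $\partial F(\theta_{s-k})+\xi_{s-j}(\theta_{s-k})$, with fresh copies of the noise used for $j>k$. Given $\mathcal F_{s-k}$, this history is spread and $Z(x)$ has mean $\psi(\theta_{s-k})$. Treating the entries $j\le k$ and $j>k$ separately, we get

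$$\mathbb E[\|\bar y^s-x\|^p\mid\mathcal F_{s-k}]\le(\delta_0+Mk\alpha_t)^p+\beta_2^{pk/2}\big(v_{s-k-1}^{p/2}+Mt\big).$$

By (A1), (A2) and (3), $\mathbb Ev_{s-k-1}^{p/2}\le Mt$. So outside an event of probability $Mt^{-18}$, we have $v_{s-k-1}^{p/2}\le t^{20}$ for all these $s$ and all coordinates. In that case (2), the conditional form of (5), and Lemma 9.4(i) give

$$\big|\mathbb E[z_s\mid\mathcal F_{s-k}]-\psi(\theta_t)\big|\le C\delta_0^{p/2}+o(1),$$

with a deterministic $o(1)$ as $t\to\infty$. This is at most $\eta/2$ if $\delta_0$ is small and $t$ is large.

Split the variables $z_s-\mathbb E[z_s\mid\mathcal F_{s-k}]$ by the residue of $s$ modulo $k+1$. Each class is a bounded martingale difference sequence of length $k+1$. By the Azuma–Hoeffding inequality, all class averages are at most $\eta/2$ in absolute value, except with probability $2d(k+1)e^{-k\eta^2/C}$. This proves the claim.

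If $t$ is large and good, then $\theta_{t+n}=\theta_t-n\alpha_t(\psi(\theta_t)+e)$ with $\|e\|_\infty\le2\eta$. If also $F(\theta_t)\ge h/2$, then (9) and smoothness give

$$F(\theta_{t+n})\le F(\theta_t)-2\eta\gamma n\alpha_t+M(n\alpha_t)^2\le F(\theta_t)-\eta\gamma n\alpha_t.\tag{10}$$

If $t$ is large and $\theta_t\in\mathcal X$, then (3) and smoothness show that $F$ changes by at most $h/4$ during $[t,t+n]$.

Now let $T$ be large. Starting at $t_0=\lceil T^{1/3}\rceil$, divide time into consecutive blocks of this form. All block starts are good except with probability $M\sum_{t\ge t_0}t^{-18}\le MT^{-3}$. Assume that they are.

By (3) and smoothness, $F(\theta_{t_0})\le MT^{1/3}$. Some block start before or at $T$ must have $F<h/2$, since otherwise (10) would decrease $F$ by at least $\eta\gamma\alpha\sqrt T$. From then on, by induction, $F\le3h/4$ at block starts and $F\le h$ at all times. Hence $\theta_T\in\mathcal X$. Small values of $T$ are covered by enlarging $M$. □

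The following theorem contains both bounds of section 4.

**Theorem 9.7.** *Assume the hypotheses of Theorem 4.2, but allow the noise to depend on $\theta$. Then for every $\chi\ge1$ and $T\ge1$,*

$$\mathbb ER(T)\le C\chi\Big(\Gamma\sqrt T+D\sum_i\frac{V_{T,i}}{\sigma_i}\Big)+\frac D\chi\sum_{t=1}^T\sum_i\sigma_i\,\mathbb E\nu_i(\theta_t)^2+M.$$

*Proof.* Let $u\in\mathcal X$ minimize $\sum_{t\le T}f_t$. This point is deterministic. With $\kappa_i$ from Lemma 9.4, define

$$\Phi(\theta)=\sum_i\frac{\sigma_i}{2\kappa_i}(\theta_i-u_i)^2+\Lambda\chi D\big(F(\theta)-\min_{\mathcal X}F\big),$$

where $\Lambda=\Lambda(\beta_1,\beta_2,p,B)$ is chosen below. On $\mathcal X$ we have

$$0\le\Phi\le C\chi D^2\sum_i\sigma_i,\qquad|\partial_i\Phi|\le C\chi D\sigma_i.$$

On all of $\mathbb R^d$, $\partial_i\Phi$ is $C\chi(\sigma_i+L_iD)$-Lipschitz.

By (3), the quantities $|\Phi(\theta_t)|$, $\|\nabla\Phi(\theta_t)\|_1$ and $|\langle\nabla f_t(\theta_t),\theta_t-u\rangle|$ are always at most $Mt$. Since $\mathbb P(\theta_t\notin\mathcal X)\le M_0t^{-3}$, the events $\{\theta_t\notin\mathcal X\}$ contribute at most $M$ to each sum below.

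*Step 1: the potential.* Smoothness and (2) give

$$\langle\nabla\Phi(\theta_t),z_t\rangle\le\frac{\Phi(\theta_t)-\Phi(\theta_{t+1})}{\alpha_t}+C\chi\alpha_t\sum_i(\sigma_i+L_iD).$$

Summation by parts yields

$$\sum_{t\le T}\mathbb E\langle\nabla\Phi(\theta_t),z_t\rangle\le C\chi\Gamma\sqrt T+M.$$

Let $Y_i$ be $\partial_i\Phi$ clipped to its range on $\mathcal X$. Lemma 9.5 applies to it with $Y_0\le C\chi D\sigma_i$, $Y_1\le C\chi(\sigma_i+L_iD)$ and $L=L_i/\sigma_i$. Hence

$$\sum_{t\le T}\sum_i\mathbb E\,Y_i(\theta_t)\Psi_{t,i}(\theta_t)\le C\chi\Gamma\sqrt T+M.\tag{11}$$

*Step 2: the mean update.* Fix $i$, $t$ and $\theta\in\mathcal X$. Let $x=\partial_iF(\theta)/\sigma_i\in[-1,1]$, and let $\mu$ be the history with entries $\partial_if_{t-k}(\theta)/\sigma_i$. Then $\|\mu-x\mathbf 1\|\le\rho_t$, where

$$\rho_t^2=\sigma_i^{-2}\sum_kw_k\sup_{\mathcal X}|\partial_if_{t-k}-\partial_iF|^2,\qquad\sum_{t\le T}\rho_t^2\le\frac{V_{T,i}}{\sigma_i^2}.$$

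Lemma 9.4(iii) and Young's inequality give

$$\frac{\sigma_i}{\kappa_i}(\theta_i-u_i)\Psi_{t,i}(\theta)\ge\sum_k\pi_k(\theta_i-u_i)\partial_if_{t-k}(\theta)-C_1\chi D\sigma_i(x^2+\rho_t^2)-\frac{D\sigma_i}\chi\nu_i(\theta)^2,$$

where $C_1$ does not depend on $\Lambda$. Lemma 9.4(i) and (ii) give

$$x\,\Psi_{t,i}(\theta)\ge c_0x^2-C|x|\rho_t\ge\frac{c_0}2x^2-C\rho_t^2.$$

Choose $\Lambda=2C_1/c_0$, multiply the second inequality by $\Lambda\chi D\sigma_i$, and add it to the first. The terms in $x^2$ cancel, leaving

$$Y_i(\theta)\Psi_{t,i}(\theta)\ge\sum_k\pi_kr_{t-k}(\theta)-C\chi D\sigma_i\rho_t^2-\frac{D\sigma_i}\chi\nu_i(\theta)^2,\tag{12}$$

where $r_s(\theta)=(\theta_i-u_i)\partial_if_s(\theta)$ on $\mathcal X$.

*Step 3: removing the delay.* Extend $r_s$ to $\mathbb R^d$ by clipping its two factors to $[-D,D]$ and $[-\sigma_i,\sigma_i]$. Then $|r_s|\le D\sigma_i$, and $r_s$ is $(\sigma_i+L_iD)$-Lipschitz. For each $k$, we use (3) to replace $r_{t-k}(\theta_t)$ by $r_{t-k}(\theta_{t-k})$, and then shift the index. This gives

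$$\Big|\sum_{t=1}^Tr_{t-k}(\theta_t)-\sum_{t=1}^Tr_t(\theta_t)\Big|\le Ck\alpha(\sigma_i+L_iD)\sqrt T+2kD\sigma_i.$$

Recall that $\sum_k\pi_k=1$ and $\sum_kk|\pi_k|\le C$. Combining the last bound with (11) and (12), and summing over the coordinates, shows that $\sum_{t\le T}\mathbb E\langle\nabla f_t(\theta_t),\theta_t-u\rangle$ obeys the stated bound. By convexity, so does $\mathbb ER(T)$. □

*Proof of Theorem 4.2.* For additive noise $\nu_i=0$. Apply Theorem 9.7 with $\chi=1$. □

*Proof of Theorem 4.1.* Since $(\partial_iF)^2\le2L_i(F-F(\theta^\circ))$, we have $|\partial_iF|\le\sigma_i$ on $\mathcal X$. Lemma 9.6 supplies the hypothesis on the iterates, and $V_{T,i}=0$. For additive noise, Theorem 4.2 finishes the proof. In general, (4) and the choice of $\chi$ give

$$\frac D\chi\sum_i\sigma_i\nu_i(\theta)^2\le\frac{2D}\chi\sum_i\frac{L_i}{\sigma_i}\big(F(\theta)-F(\theta^\circ)\big)\le\frac12\big(F(\theta)-F(\theta^\circ)\big).$$

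So the middle term in Theorem 9.7 is at most $\frac12\mathbb ER(T)$. This is finite by (3) and can be moved to the left side. □

### 9.2 PROOF OF PROPOSITION 6.1

Let $f_t(\theta)=e_t\theta$, with $e_t=0$ before a time $t_0$. From $t_0$ on, use blocks of a fixed length $n$. Throughout a block, take $e_t=\delta$ if the iterate at the start of the block is at least $1/2$, and $e_t=-\delta/2$ otherwise. There is no noise, so this defines a deterministic sequence.

Put $\phi(e)=e/(1+|e|)=Z(e\mathbf 1)$. Both slopes satisfy $|\phi(e)|\ge\delta/3$. By (1) and (2), in the $j$th round of a block,

$$|z_t-\phi(e_t)|\le C\beta_2^{j/2}.\tag{13}$$

Choose $n$ large in terms of $\delta$, and then choose $t_0\ge n$ large. By (13), a block starting at time $t$ has net displacement at least $n\alpha_t\delta/12$ in the direction of $1/2$, possibly overshooting. Its path length is at most $Cn\alpha_t$. Since $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, the iterates stay in $[0,1]$ and converge to $1/2$.

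Summation by parts gives $\sum_{t\le T}z_t=\sum_{t\le T}(\theta_t-\theta_{t+1})/\alpha_t=O(\sqrt T)$. With (13), this implies $|\sum_{t\le T}\phi(e_t)|\le CT/n+o(T)$. For both slopes,

$$e-\Big(1+\frac{3\delta}4\Big)\phi(e)=\frac\delta4|\phi(e)|\ge\frac{\delta^2}{12}.$$

For large enough $n$ it follows that $\sum_{t\le T}e_t\ge\delta^2T/15-o(T)$. Comparing with the point $0$ gives

$$R(T)\ge\sum_{t\le T}e_t\theta_t\ge\frac{\delta^2T}{30}-o(T).\qquad\square$$

### 9.3 PROOF OF THEOREM 7.1

Fix a coordinate, and let $\psi(x)=\mathbb EZ(x\mathbf 1+\Xi)$. Put $\bar\Xi=\sum_kw_k\Xi_k$ and $U=\|\Xi-\bar\Xi\mathbf 1\|$. Since $\beta_1=\beta_2$,

$$Z(x\mathbf 1+\Xi)=\frac{x+\bar\Xi}{\sqrt{U^2+(x+\bar\Xi)^2}+\epsilon}.$$

By the computation in (7), the derivative of this expression in $x$ is at least $(U+\epsilon)^2/(|x|+\|\Xi\|+1)^3$. Also $U+\epsilon\ge\sqrt{w_1/2}\,(|\Xi_0-\Xi_1|+\epsilon)$. By (A2), there is $N=N(\beta_2,p,B)$ such that, with probability at least $9/10$, both $\|\Xi\|\le N$ and $U+\epsilon\ge1/N$. Thus

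$$\psi'(x)\ge\frac1{C(1+|x|)^3}.\tag{14}$$

On the same event, $Z(x\mathbf 1+\Xi)\ge(x-N)/(x+N+1)\ge1/2$ for $x\ge3N+1$. Since $|Z|\le1$ always, $\psi$ is positive for such $x$. In the same way it is negative for $x\le-3N-1$. So $\psi$ has a unique zero $-\zeta$, and $|\zeta|\le C$. Undoing the normalization in each coordinate defines the vector $\zeta$.

(a) The shifted noise $\xi-\zeta$ satisfies (A2) with $B$ replaced by a constant $C$. Its mean update at $x\mathbf 1$ is $\psi(x-\zeta)$, which satisfies Lemma 9.4(ii) by (14). That inequality was the only consequence of (A3) used in section 9.1. Since

$$g_t=\nabla(F+\langle\zeta,\cdot\rangle)(\theta_t)+(\xi_t-\zeta),$$

the proof of Theorem 4.1 applies to the tilted objective.

(b) The case $\zeta=0$ follows from (a). Suppose that $\zeta_i\ne0$, so that $\psi_i(0)\ne0$, and suppose for a contradiction that $\mathbb ER(T)=o(T)$. Then

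$$\sum_{t\le T}\mathbb E|\partial_iF(\theta_t)|\le\sqrt{2L_iT\,\mathbb ER(T)}=o(T).$$

Summation by parts gives $\sum_{t\le T}\alpha_t\mathbb E|\partial_iF(\theta_t)|=o(\sqrt T)$. Lemma 9.4(i) and Lemma 9.5 do not use symmetry. Applied with $Y=1$, they yield

$$\mathbb E\theta_{T+1,i}=\theta_{1,i}-\sum_{t\le T}\alpha_t\mathbb Ez_{t,i}=-2\alpha\psi_i(0)\sqrt T+o(\sqrt T).$$

A convex function with a nonempty bounded set of minimizers tends to infinity at infinity. By Jensen's inequality, $\mathbb EF(\theta_T)\ge F(\mathbb E\theta_T)\to\infty$. This contradicts $\mathbb ER(T)=o(T)$. □
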